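\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bH}{\mathbf{H}}

\begin{document}

\title{CoSteR: Congruential Step-Frequency Radar Recovers Any $K$ Off-Grid Targets from $O(K)$ Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many pulses and how many discrete carriers a randomized step-frequency radar needs to recover an arbitrary scene of $K$ moving point targets from noiseless echoes. The existing radar guarantees with $O(K)$ pulses put the targets on a grid and draw the carriers from a continuum. We introduce a \textit{co}ngruential \textit{ste}p-frequency \textit{r}adar (CoSteR) code that needs neither assumption. Suppose that at most $h$ targets share a velocity. With $O(K\log(1/\delta))$ pulses and any $M\ge 24h$ equally spaced carriers, a polynomial-time receiver recovers any given scene exactly, with probability $1-\delta$ over the code. No grid, separation or genericity is required. At least $K$ pulses and $2h$ carriers are necessary. For $M\ge 12K$, a variant of the code also makes the true scene the unique sparsest explanation of its echoes. In contrast, every waveform that sends its carriers in uniformly random order needs $\Omega(K\log K)$ pulses. The construction works in every fixed dimension $D$. It recovers any given $K$-atomic measure on the $D$-torus from $O(K)$ nonadaptive random Fourier coefficients, where the hyperbolic cross uses $O(K\log^{D-1}K)$. Whether one fixed code of linear length can serve all scenes at once remains open.
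\end{abstract}

\section{Introduction}
\label{sec:intro}
A step-frequency radar obtains fine range resolution from narrowband hardware by changing its carrier from pulse to pulse. If the carrier increases linearly, range and velocity produce the same phase progression and cannot be told apart. Random stepped frequency (RSF) radar removes this coupling by shuffling the carriers \cite{axelsson}. The random sparse step-frequency radar (RaSSteR) of Mishra, Mulleti and Eldar \cite{rasster} also leaves much of the band unused, so that it can coexist with other emitters.

The aim of RaSSteR is to make the cost of sensing depend on the scene alone: few carriers, a number of pulses $N$ proportional to the number of targets $K$, and a range-Doppler grid as fine as one likes. The main support for this aim is a spark theorem \cite[Theorem~1]{rasster}, according to which $N=2K$ pulses suffice. However, that theorem draws the carrier indices from real intervals, whereas the waveform is defined with integer indices.

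The difference matters. With integer indices, the radar samples a bivariate exponential sum on the lattice $\mathbb{Z}^2$, and arithmetic obstructions appear. For example, $K=k^2$ targets on a regular $k\times k$ pattern can produce any function that is $k$-periodic in both the pulse index and the carrier index. The waveform must then visit all $k^2$ pairs of residues. A lattice line visits at most $k$ of them, and independent random hops need on the order of $K\log K$ pulses to visit them all. Every sublattice of index at most $K$ gives such a scene, and a general scene may mix many of these patterns with tight clusters.

In this paper, we show that the aim of RaSSteR can nevertheless be met with discrete carriers and without any grid. The carriers must be ordered in a structured random way, because a uniformly random order provably fails.

\subsection{Prior Art on Recovery Guarantees}
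\begin{table*}
\centering
\caption{Samples sufficient for exact recovery of $K$ targets in two dimensions}
\label{tbl:prior}
\begin{tabular}{l|c|c|c|c|c}
\hline
Approach & Sample positions & One per pulse & Targets & Samples & Scenes covered\\
\hline\hline
RSF and RaSSteR, spark \cite{huang,rasster} & Real carriers & Yes & On grid & $2K$ & All\\
RSF, coherence \cite{huang} & Integer & Yes & On grid & $O(K^2\log NM)$ & All\\
Multivariate Prony \cite{cuyt} & Real & No & Off grid, no collisions & $3K$ & Most\\
Average-case sparse transform \cite{ghazi,ong} & Integer & No & On grid, random & $O(K)$ & Most\\
Worst-case sparse transform \cite{ik} & Integer & No & On a $P\times Q$ grid & $O(K\log PQ)$ & Each\\
Hankel completion \cite{chenchi} & Integer & No & Off grid, incoherent & $K\cdot\mathrm{polylog}$ & Each\\
Hyperbolic cross \cite{sauer,dkp} & Integer & See Section~\ref{sec:limits} & Arbitrary & $O(K\log K)$ & All\\
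\hline
CoSteR (this paper) & Integer & Yes & Arbitrary & $O(K)$ & Each\\
\hline
\end{tabular}\\[3pt]
{\footnotesize ``All'': one design serves every admissible scene. ``Each'': every admissible scene is recovered with high probability over the design.\\ ``Most'': the scene must be generic or random.}
\end{table*}

For RSF radar with $M$ carriers and on-grid targets, Huang et al.\ \cite{huang} proved recovery of order $\sqrt{N/\log NM}$ targets by $\ell_1$ minimization. For continuously distributed carriers they proved recovery of $N/2$ targets by $\ell_0$ minimization. The analyses in \cite{rasster} carry these two arguments over to thinned spectra.

The underlying sampling problem has a literature of its own. In one dimension, Prony's method recovers $K$ exponentials from $2K$ consecutive samples. In higher dimensions, $O(K)$ samples suffice for generic frequencies \cite{jiang}, and also when projections of the frequencies do not collide \cite{cuyt}. The worst-case bound given in \cite{cuyt} is quadratic in $K$. Plonka and Wischerhoff \cite{plonka} used adaptively chosen lines and conjectured that a few predetermined lines would do. Diederichs and Iske \cite{iske} disproved this. For arbitrary frequencies in dimension $D$ and nonadaptive lattice samples, the best published bound we know is $O(K\log^{D-1}K)$, attained by the hyperbolic cross \cite{sauer,dkp}. Diederichs, Kolountzakis and Papageorgiou \cite[Section~3.2]{dkp} leave open whether $O(K)$ data-independent Fourier coefficients suffice.

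On a grid, two-dimensional sparse Fourier transforms use $O(K)$ samples when the support is random \cite{ghazi,ong}. The worst-case algorithms of \cite{ik,cheraghchi} tolerate noise, but their sample counts grow with the grid size. Off the grid, Hankel matrix completion also tolerates noise. Its guarantees carry logarithmic factors and depend on incoherence or conditioning \cite{chenchi,wu}. Table~\ref{tbl:prior} collects these results.

\subsection{Our Contributions}
Let $h$ bound the number of targets that have the same velocity. The choice $h=K$ imposes no restriction. Our main contributions are:\\
\textbf{1) Linearly many pulses for every scene.} We construct a random hop code of length $O(K)$ and a polynomial-time receiver that recover any given $K$-target scene exactly, with probability at least $3/4$ (Theorem~\ref{thm:main}). Repetition raises the probability to $1-\delta$.\\
\textbf{2) Spectrum governed by co-moving targets.} The same code works with any $M\ge24h$ carriers, and its length does not depend on $M$. Since $N\ge K$ and $M\ge 2h$ are necessary (Theorem~\ref{thm:lower}), dwell time and spectral occupancy are of optimal order simultaneously.\\
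\textbf{3) Uniqueness at arbitrary resolution.} For $M\ge12K$, a variant of the code makes $\ell_0$ minimization over the continuum exact, for all amplitudes on the given support (Theorem~\ref{thm:unique}).\\
\textbf{4) Suboptimality of random ordering.} Any waveform whose carrier sequence is exchangeable needs $\Omega(K\log K)$ pulses, whatever its bandwidth, spectral mask or receiver (Theorem~\ref{thm:lower}). This covers RSF and RaSSteR with integer indices.\\
\textbf{5) Every fixed dimension.} The upper bounds hold for exponential sums in any fixed number of variables. This answers the randomized form of the question in \cite{dkp}.

The code combines two properties. Its hops are pairwise independent, which we show is enough to capture most of the rank of an arbitrary scene. Its hops also add like a linear function, so that the echoes fill complete Hankel matrices. A matrix pencil then extracts most of the targets, and geometrically shorter bursts remove the rest.

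Several ingredients are borrowed. Linear congruence hop codes go back to Titlebaum \cite{titlebaum}, and pairwise independent hashing to Carter and Wegman \cite{carter}. Our rank estimate uses the rescaling of Barthe and Forster \cite{barthe,forster} followed by a trace bound, in the manner of design-matrix arguments \cite{bdwy}. The receiver builds on matrix pencils \cite{hua}, identification shifts \cite{cuyt}, and the iterative peeling of sparse Fourier algorithms \cite{hikp}.

Section~\ref{sec:model} gives the signal model and the code, and Section~\ref{sec:recovery} describes the receiver. The guarantees are proved in Section~\ref{sec:analyses}. Section~\ref{sec:limits} discusses their limits, and Section~\ref{sec:summary} concludes.

We write vectors and matrices in boldface and sets in calligraphic type. Transpose and conjugate transpose are $(\cdot)^T$ and $(\cdot)^H$. We put $[L]=\{0,\dots,L-1\}$. The integer part $\lfloor\cdot\rfloor$ and the fractional part $\langle\cdot\rangle$ act entrywise. The set of all sums of $q$ elements of $\cS$, with repetition allowed, is $\cS^{(q)}$.

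\section{Problem Formulation}
\label{sec:model}
The radar transmits $N$ pulses at repetition interval $T$. Pulse $n\in[N]$ has carrier $f_c+d_n\Delta f$ with $d_n\in[M]$. We call the sequence $(d_n)$ the \textit{hop code}.

\subsection{Operating Conditions}
\begin{description}
\item[C1] ``Narrowband echoes'': We use the point-target, stop-and-hop model of \cite[Section~II]{rasster}, which neglects the cross term between frequency step and velocity.
\item[C2] ``Discrete carriers'': Each pulse has one carrier, with an integer index. The code is drawn before any echo is received, and the receiver knows the random numbers used.
\item[C3] ``Unrestricted scene'': Ranges and velocities are arbitrary within their unambiguous intervals, and the amplitudes are arbitrary complex numbers.
\item[C4] ``Oblivious scene'': The scene may depend on the distribution of the code, but not on its realization.
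\item[C5] ``Exact computation'': The echoes are noiseless. As in Prony's method, the receiver uses exact arithmetic and univariate root finding.
\end{description}

\subsection{Receive Signal}
Under C1, the samples from one coarse range cell are
\begin{align}
y_n=\sum_{k=1}^{K}\gamma_k z_k^{n}w_k^{d_n},\qquad n\in[N].
\end{align}
Here $z_k=e^{-\mathrm{j}2\pi\nu_k/\nu_u}$ and $w_k=e^{-\mathrm{j}2\pi R_k/R_u}$, where $\nu_k$ and $R_k$ are the velocity and fine range of target $k$, and $\nu_u$ and $R_u$ are their unambiguous extents \cite{rasster}.

We treat a more general model at no extra cost. Each pulse selects a vector $\bd_n\in[M]^r$, with $r$ fixed. The radar above has $r=1$. Switching among the elements of a uniform array as well gives $r=2$. A \textit{node} is a function on $\mathbb{Z}^{1+r}$ of the form
\begin{align}
\chi(n,\bd)=z^nw_1^{d_1}\cdots w_r^{d_r},\qquad z,w_i\in\mathbb{C}\setminus\{0\}.
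\end{align}
A \textit{scene} is a finite sum $g=\sum_{\chi}\gamma_\chi\chi$ of distinct nodes, and $\|g\|_0$ is its number of nonzero terms. The data are $y_n=g(n,\bd_n)$. Nodes with the same $z$ form a \textit{Doppler class}. The \textit{multiplicity} of a scene, or of a set of nodes, is the size of its largest Doppler class. For $1\le h\le K$, let $\mathcal{C}(K,h)$ be the set of scenes with at most $K$ nodes and multiplicity at most $h$.

Let $\cA\subset\mathbb{Z}^{1+r}$ be finite. The \textit{steering vector} of $\chi$ on $\cA$ is $\bv_\chi=(\chi(\bx))_{\bx\in\cA}$. For a set $\cZ$ of nodes, $\rho_{\cA}(\cZ)$ denotes the rank of their steering vectors. A \textit{filter} on $\cA$ is a vector $\bp\in\mathbb{C}^{\cA}$, and its \textit{response} is $p(\chi)=\bv_\chi^T\bp$. Thus
\begin{align}
\label{eq:filter}
\sum_{\bx\in\cA}p_{\bx}\,g(\bo+\bx)=\sum_\chi\gamma_\chi\,\chi(\bo)\,p(\chi)
\end{align}
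for every $\bo\in\mathbb{Z}^{1+r}$. Two facts are used repeatedly. First, if $\bv_\chi$ lies outside the span of the steering vectors of a set $\cF$, then some filter has response $1$ at $\chi$ and $0$ on $\cF$. Second, the convolution of filters on $\cA$ and $\cA'$ is a filter on $\cA+\cA'$, and its response is the product of their responses.

\subsection{Hop Code}
The code is a concatenation of independent \textit{bursts}. A burst has integer parameters $L\ge1$ and $4\le q\le M$. Draw $\bm\theta$ and $\bm\phi$ independently and uniformly from $[0,1)^r$, and form the pattern
\begin{align}
\label{eq:pattern}
\bd^\star(n)=\big\lfloor M\langle n\bm\theta+q\bm\phi\rangle\big\rfloor,\qquad n\in[qL].
\end{align}
This is the quantized output of a phase accumulator with a random increment. With $\mathbf{e}_i$ the $i$-th unit vector, define the shifts
\begin{align}
\bt_0&=(qL,\mathbf{0}),\qquad \bt_1=(q^2L+1,\mathbf{0}),\nonumber\\
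\bt_{1+i}&=q^i\bt_1+(0,\mathbf{e}_i),\qquad i=1,\dots,r.
\end{align}
Since $\bt_1-q\bt_0=(1,\mathbf{0})$, they generate $\mathbb{Z}^{1+r}$. A node is therefore determined by its values at these shifts. Put
\begin{align}
\cT=\Big\{\sum_{a=0}^{r+1}k_a\bt_a: k_a\in[q]\Big\},\quad \cT_0=\{\mathbf{0},\bt_0,\dots,\bt_{r+1}\}.
\end{align}

For each $(\tau,\mathbf{b})\in\cT$ and $n\in[qL]$, pulse $\tau+n$ of the burst uses the index $(\bd^\star(n)+\mathbf{b})\bmod M$. The starting times $\tau$ are the numbers $k_0qL+k(q^2L+1)$ with $k_0\in[q]$ and $k\in[q^{r+1}]$, so these copies of the pattern do not overlap. The burst has $q^{r+1}(q^2L+1)$ pulses, and those not in any copy use the index $\mathbf{0}$.

The CoSteR code consists of bursts $\ell=0,\dots,J$, where $J=\lfloor\log_2K\rfloor$ and
\begin{align}
\label{eq:L}
L_\ell=\big\lceil 256\,(4q_\ell^2)^r\,K\,(2/3)^\ell\big\rceil .
\end{align}
We use two choices of $q_\ell$:
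\begin{itemize}
\item the \textit{narrow design} has $q_\ell=4$ and any $M\ge24h$;
\item the \textit{wide design} has $q_\ell=2(\ell+1)(\ell+2)$ and any $M\ge12K$.
\end{itemize}
In the wide design $q_\ell\le6\cdot2^\ell$, and hence
\begin{align}
\label{eq:wide}
M/q_\ell\ge2K2^{-\ell}\ge2,\qquad \sum_{\ell=0}^J 1/q_\ell<1/2 .
\end{align}
In both designs $q_\ell$ grows at most polynomially, and $K(2/3)^\ell\ge1$. The total length therefore satisfies
\begin{align}
\label{eq:N}
N=\sum_{\ell=0}^Jq_\ell^{r+1}(q_\ell^2L_\ell+1)\le C_rK,
\end{align}
where $C_r$ depends only on $r$.

\section{Target Recovery}
\label{sec:recovery}
The receiver works with a subset of the lattice attached to each burst. Put $m=\lfloor M/q\rfloor$ and $\mathcal{X}=[L]\times[m]^r$. The \textit{core} of the burst is
\begin{align}
\cS=\Big\{(n,\bd)\in\mathcal{X}:\ \langle n\bm\theta+\bm\phi\rangle\in\tfrac{\bd}{M}+\big[0,\tfrac{1}{qM}\big)^r\Big\}.
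\end{align}
Let $\bo=(n_0,\mathbf{0})$, where $n_0$ is the first pulse of the burst.

\begin{lemma}
\label{lem:core}
(a) The burst samples every point of $\bo+\cS^{(q)}+\cT$.\\
(b) Let $\alpha=(qM)^{-r}$. For distinct $\bx,\bx'\in\mathcal{X}$, we have $\mathbb{P}(\bx\in\cS)=\alpha$ and $\mathbb{P}(\bx,\bx'\in\cS)\le\alpha^2$.
\end{lemma}
\begin{IEEEproof}
(a) Let $(n,\bd)$ be a sum of $q$ points of $\cS$. Then $n\in[qL]$, and every entry of $\bd$ is at most $q(m-1)\le M-q$. Adding the $q$ defining conditions shows that $n\bm\theta+q\bm\phi$ lies in $\bd/M+[0,1/M)^r$ modulo $1$. Hence $\bd^\star(n)=\bd$. For $(\tau,\mathbf{b})\in\cT$, the entries of $\mathbf{b}$ are at most $q-1$, so reduction modulo $M$ leaves $\bd+\mathbf{b}$ unchanged.

(b) The vector $\langle n\bm\theta+\bm\phi\rangle$ is uniform, which gives the first claim. For $n\ne n'$, the map $(\theta,\phi)\mapsto(n\theta+\phi,n'\theta+\phi)$ is a surjective endomorphism of the two-dimensional torus, so it preserves the uniform distribution. The two events are then independent. For $n=n'$ they are disjoint.
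\end{IEEEproof}

\subsection{Sparse Reconstruction}
\label{subsec:algo}
Suppose that $\cS$ is nonempty. Fix $\bx_0\in\cS$ and put $\bo'=\bo+(q-4)\bx_0$. By Lemma~\ref{lem:core}(a), the burst samples $\bo'+\cS^{(4)}+\cT_0$. The samples of a scene $u$ therefore fill the complex symmetric matrices
\begin{align}
\label{eq:hankel}
\bH(\bt)=\big[u(\bo'+\bx+\bx'+\bt)\big]_{\bx,\bx'\in\cS^{(2)}},\qquad\bt\in\cT_0 .
\end{align}
Their rank may be smaller than $\|u\|_0$, so the usual pencil method does not apply. We test nodes one at a time instead. With steering vectors taken on $\cS^{(2)}$, a node $\psi$ is \textit{accepted with weight} $\beta\ne0$ if some vector $\bp$ satisfies
\begin{align}
\label{eq:accept}
\bv_\psi^T\bp=1,\qquad \bH(\bt)\bp=\beta\,\psi(\bt)\,\bv_\psi\quad\text{for all }\bt\in\cT_0 .
\end{align}
Lemma~\ref{lem:peel} below shows how to list all accepted nodes.

The receiver starts from $\hat g=0$. For $\ell=0,\dots,J$ it carries out the following steps, skipping any burst whose core is empty.
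\begin{enumerate}
\item Subtract the samples of $\hat g$ from the echoes of burst $\ell$, and form \eqref{eq:hankel} for the residual $u=g-\hat g$.
\item For each accepted node $\psi$, with weight $\beta$, add $(\beta/\psi(\bo'))\,\psi$ to $\hat g$.
\item Erase from $\hat g$ every Doppler class that has more than $2h$ nodes.
\end{enumerate}
It returns $\hat g$ after the last burst. Step 2 may introduce false targets. They become part of the residual, and later bursts remove them.

\subsection{Interference and Frequency Reuse}
The length \eqref{eq:N} does not involve $M$. When $M\gg K$, the code visits only a small part of a wide band, as RaSSteR does. When $M=24h\ll K$, it reuses a few carriers many times. The proofs of Theorems~\ref{thm:main} and~\ref{thm:unique} never use the fact that the carrier coordinates of $\bo$ are zero. Each burst may therefore be placed in a different window of $M$ consecutive carriers, chosen to avoid interference.

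\section{Performance Analyses}
\label{sec:analyses}
We first show that one burst captures most of the rank of any set of nodes. We then derive exact recovery and uniqueness, and finish with the lower bounds.

\subsection{Rank of a Single Burst}
Without separation, steering vectors can be arbitrarily close to parallel, so mutual coherence gives no information. Rank, however, is unchanged when the rows are rescaled. Translation invariance lets us choose a rescaling in which no row is much more important than the average.

\begin{lemma}
\label{lem:rank}
Let $\cZ$ be a fixed set of $s$ nodes with multiplicity at most $m/2$. The core of a burst with parameters $(L,q)$ satisfies
\begin{align}
\mathbb{E}\big[s-\rho_{\cS}(\cZ)\big]\le 2(4q^2)^r\,s^2/L .
\end{align}
\end{lemma}
\begin{IEEEproof}
We may assume that $s\ge1$ and $L\ge2s$, since otherwise the bound is trivial. Let $k\le m/2$ be the multiplicity, and let $\mathbf{V}=[\chi(\bx)]_{\bx\in\mathcal{X},\chi\in\cZ}$.

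\textit{Step 1: many bases.} The rows indexed by $[s]\times[k]^r$ have rank $s$. To see this, suppose that $\sum_\chi\gamma_\chi\chi$ vanishes on that set. By the Vandermonde argument in $z$, the sum $\sum\gamma_\chi w_1^{d_1}\cdots w_r^{d_r}$ over each Doppler class vanishes for all $\bd\in[k]^r$. Given a node of the class, a product of at most $k-1$ factors of the form $w_i-w_i'$ vanishes at the other nodes of the class but not at the given one. Its exponents lie in $[k]^r$, so the amplitude of the given node is zero.

Choose $s$ independent rows in $[s]\times[k]^r$. Translating their index set multiplies each column by a nonzero number, so it preserves independence. The translates by $[L-s+1]\times[m-k+1]^r$ all lie in $\mathcal{X}$, and there are at least $(L/2)(m/2)^r$ of them. Let $\mu_{\bx}$ be the fraction of these translates that contain $\bx$. A point lies in at most $s$ translates, so
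\begin{align}
\mu_{\bx}\le\lambda:=2^{r+1}s/(Lm^r).
\end{align}

\textit{Step 2: rescaling.} For $\bm\xi\in\mathbb{R}^{\mathcal{X}}$, let $\mathbf{V}_{\xi}=\mathrm{diag}(e^{\xi_{\bx}/2})\mathbf{V}$ and
\begin{align}
\Phi(\bm\xi)=\log\det(\mathbf{V}_\xi^H\mathbf{V}_\xi)-\sum_{\bx}\mu_{\bx}\xi_{\bx}.
\end{align}
For each translate $\mathcal{B}$, with submatrix $\mathbf{V}_{\mathcal{B}}$, the Cauchy--Binet formula gives
\begin{align}
\log\det(\mathbf{V}_\xi^H\mathbf{V}_\xi)\ge\log|\det\mathbf{V}_{\mathcal{B}}|^2+\sum_{\bx\in\mathcal{B}}\xi_{\bx}.
\end{align}
Averaging over $\mathcal{B}$ shows that $\Phi$ is bounded below. For $\epsilon>0$, the function $\Phi(\bm\xi)+\epsilon(1+\|\bm\xi\|_2^2)^{1/2}$ therefore has a minimizer, and there $\|\nabla\Phi\|_2\le\epsilon$. Let $\bm\Pi$ be the orthogonal projector onto the range of $\mathbf{V}_\xi$ at this point. Since $\partial\Phi/\partial\xi_{\bx}=\Pi_{\bx\bx}-\mu_{\bx}$, we obtain
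\begin{align}
\Pi_{\bx\bx}\le\lambda+\epsilon\qquad\text{for all }\bx\in\mathcal{X}.
\end{align}
The matrix $\bm\Pi$ does not depend on $\cS$.

\textit{Step 3: second moment.} Let $\mathbf{G}$ be $\alpha^{-1}$ times the principal submatrix of $\bm\Pi$ indexed by $\cS$. It is positive semidefinite and has rank $\rho_{\cS}(\cZ)$. Each nonzero eigenvalue $\sigma$ obeys $2\sigma-\sigma^2\le1$, so
\begin{align}
\rho_{\cS}(\cZ)\ge2\,\mathrm{tr}\,\mathbf{G}-\mathrm{tr}\,\mathbf{G}^2 .
\end{align}
We have $\mathrm{tr}\,\bm\Pi=\mathrm{tr}\,\bm\Pi^2=s$. Lemma~\ref{lem:core}(b) then gives $\mathbb{E}[\mathrm{tr}\,\mathbf{G}]=s$ and
\begin{align}
\mathbb{E}[\mathrm{tr}\,\mathbf{G}^2]&\le\sum_{\bx\ne\bx'}|\Pi_{\bx\bx'}|^2+\frac1\alpha\sum_{\bx}\Pi_{\bx\bx}^2\le s+\frac{s(\lambda+\epsilon)}{\alpha}.
\end{align}
Letting $\epsilon\to0$ yields $\mathbb{E}[s-\rho_{\cS}(\cZ)]\le s\lambda/\alpha$. Finally, $m\ge M/(2q)$ implies $\lambda/\alpha\le2(4q^2)^rs/L$.
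\end{IEEEproof}

A small rank deficiency does not by itself let a filter on $\cS$ single out any node, because one linear dependence can involve all of them. Passing to the sumset resolves this.

\begin{lemma}
\label{lem:isolate}
Let $\cZ$ be a set of $s$ nodes, and let $\cS$ be finite. There is a subset $\cG\subseteq\cZ$ with $|\cZ\setminus\cG|\le2(s-\rho_{\cS}(\cZ))$ such that:\\
(a) the steering vectors of $\cG$ on $\cS$ are linearly independent;\\
(b) for each $\chi\in\cG$, some filter on $\cS^{(2)}$ has response $1$ at $\chi$ and $0$ on $\cZ\setminus\{\chi\}$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal{I}\subseteq\cZ$ index a maximal independent family of steering vectors on $\cS$, and let $\mathcal{R}=\cZ\setminus\mathcal{I}$. Then $|\mathcal{R}|=s-\rho_{\cS}(\cZ)$. The span of the vectors of $\mathcal{R}$ contains at most $|\mathcal{R}|$ of the independent vectors of $\mathcal{I}$. Let $\cG$ consist of the other nodes of $\mathcal{I}$. This gives the size bound and (a). For $\chi\in\cG$, there are two filters on $\cS$ with response $1$ at $\chi$, one vanishing on $\mathcal{I}\setminus\{\chi\}$ and one vanishing on $\mathcal{R}$. Their convolution proves (b).
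\end{IEEEproof}

\subsection{Exact Recovery}
The next lemma is deterministic. It controls both missed and false targets in Step 2 of the receiver.

\begin{lemma}
\label{lem:peel}
Let $u$ be a scene with node set $\cZ$ of size $s$, and let the core $\cS$ be nonempty. Each accepted node has a unique weight, and there are at most $\min\{s,2L\}$ accepted nodes. For fixed $r$, they can be listed in a number of operations polynomial in $L$ and $\log M$. The sum $\hat u$ of the terms added in Step 2 satisfies
\begin{align}
\label{eq:peel}
\|u-\hat u\|_0\le4\big(s-\rho_{\cS}(\cZ)\big).
\end{align}
\end{lemma}
\begin{IEEEproof}
Write $u=\sum_{\chi\in\cZ}\gamma_\chi\chi$. Then
\begin{align}
\label{eq:vand}
\bH(\bt)=\sum_{\chi\in\cZ}\gamma_\chi\,\chi(\bo')\,\chi(\bt)\,\bv_\chi\bv_\chi^T .
\end{align}
These matrices have rank at most $s$. Their order is at most $2L$, because a translate of $\cS^{(2)}$ is sampled by the burst and so contains at most one point per pulse.

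\textit{Counting.} Let $(\psi,\beta,\bp)$ and $(\psi',\beta',\bp')$ satisfy \eqref{eq:accept}. By symmetry of the matrices,
\begin{align}
\bp'^T\bH(\bt)\bp=\psi(\bt)\,\bp'^T\bH(\mathbf{0})\bp=\psi'(\bt)\,\bp'^T\bH(\mathbf{0})\bp .
\end{align}
If $\psi\ne\psi'$, some $\bt\in\cT_0$ distinguishes them, and so $\bp'^T\bH(\mathbf{0})\bp=0$. If $\psi=\psi'$, then $\beta=\bp'^T\bH(\mathbf{0})\bp=\beta'$. Weights are thus unique. Moreover, if the columns of $\mathbf{P}$ are the vectors $\bp$ of distinct accepted nodes, then $\mathbf{P}^T\bH(\mathbf{0})\mathbf{P}$ is diagonal and nonsingular. The number of accepted nodes is therefore at most the rank of $\bH(\mathbf{0})$.

\textit{Progress.} Take $\cG$ from Lemma~\ref{lem:isolate}, and put $b=|\cZ\setminus\cG|$. By \eqref{eq:vand}, the filter of Lemma~\ref{lem:isolate}(b) shows that each $\chi\in\cG$ is accepted with weight $\gamma_\chi\chi(\bo')$. These terms cancel in $u-\hat u$. At most $s-|\cG|=b$ other nodes are accepted. Hence $\|u-\hat u\|_0\le2b$, which gives \eqref{eq:peel}.

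\textit{Listing.} Let $\psi$ be accepted, and consider the pencil $\bH(\bt_a)-\zeta\bH(\mathbf{0})$. Take a basis consisting of $\bp$ and a basis of $\{\mathbf{a}:\bv_\psi^T\mathbf{a}=0\}$. By \eqref{eq:accept}, the corresponding congruence makes the pencil block diagonal, with the scalar block $\beta(\psi(\bt_a)-\zeta)$. So its rank at $\zeta=\psi(\bt_a)$ is smaller than its maximal rank over $\zeta$. Thus $\psi(\bt_a)$ is a root of every minor whose order is that maximal rank.

One such minor that is not identically zero can be found by Gaussian elimination at $2L+1$ distinct values of $\zeta$. It has at most $2L$ roots. The values $\psi(\bt_a)$ determine $\psi$, through $z=\psi(\bt_1)/\psi(\bt_0)^q$ and $w_i=\psi(\bt_{1+i})/\psi(\bt_1)^{q^i}$. This leaves at most $(2L)^{r+2}$ candidates. For each of them, \eqref{eq:accept} is a linear system in $(\bp,\beta)$.
\end{IEEEproof}

\begin{theorem}
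\label{thm:main}
Fix $r\ge1$, and let $1\le h\le K$. Use the narrow design with $M\ge24h$, or the wide design with $M\ge12K$. The code has at most $C_rK$ pulses. For every scene $g\in\mathcal{C}(K,h)$, the receiver of Section~\ref{subsec:algo} returns $g$ with probability at least $3/4$. Its number of operations is polynomial in $K$ and $\log M$.

For $0<\delta<1$, a majority vote over $\lceil8\ln(1/\delta)\rceil$ independent codes returns $g$ with probability at least $1-\delta$.
\end{theorem}
\begin{IEEEproof}
The length is given by \eqref{eq:N}, and the operation count follows from Lemma~\ref{lem:peel}. Let $g_\ell$ be the residual $g-\hat g$ before burst $\ell$. Put $s_\ell=\|g_\ell\|_0$ and $K_\ell=K2^{-\ell}$, so that $s_0\le K_0$.

Step 3 never increases the number of nodes in the residual. Indeed, if $\hat g$ has more than $2h$ nodes in a Doppler class, then the residual has more than $h$ nodes in that class before the erasure, and at most $h$ after it. Step 3 also keeps the multiplicity of every $g_\ell$ at most $3h$.

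Condition on the bursts before $\ell$, and suppose that $s_\ell\le K_\ell$. The residual $g_\ell$ is now fixed, and the next burst is independent of it. The multiplicity of $g_\ell$ is at most $m/2$. In the narrow design this holds because $m\ge6h$. In the wide design it holds because \eqref{eq:wide} gives $m\ge2s_\ell$. The bound \eqref{eq:peel} is trivially true for a skipped burst. Lemmas~\ref{lem:rank} and~\ref{lem:peel} therefore give the conditional estimate
\begin{align}
\label{eq:step}
\mathbb{E}[s_{\ell+1}]\le8(4q_\ell^2)^rK_\ell^2/L_\ell .
\end{align}
By Markov's inequality and \eqref{eq:L}, the conditional probability that $s_{\ell+1}>K_{\ell+1}$ is at most
\begin{align}
\label{eq:markov}
16(4q_\ell^2)^rK_\ell/L_\ell\le\tfrac1{16}(3/4)^\ell .
\end{align}
These bounds sum to less than $1/4$. With probability at least $3/4$ we thus have $s_{J+1}\le K2^{-J-1}<1$, which means that $\hat g=g$.

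By Hoeffding's inequality, a majority vote over $R$ independent codes fails with probability at most $e^{-R/8}$.
\end{IEEEproof}

Nothing in Theorem~\ref{thm:main} depends on a grid, on the distances between targets, or on their amplitudes. Now take $h=K$ and $D=r+1$. The Fourier coefficients of a complex measure with $K$ atoms on the $D$-torus form a scene. The theorem then recovers any given such measure from $O(K\log(1/\delta))$ coefficients, chosen without looking at the data.

\subsection{Uniqueness}
The recovery problem in \cite{rasster} is posed as $\ell_0$ minimization. To show that its solution is the true scene, we study scenes that return no echo at all. We need the Rado--Horn theorem \cite{horn,rado}: a finite family of vectors can be partitioned into $q$ linearly independent subfamilies, some possibly empty, if and only if every subfamily $\cA$ satisfies $|\cA|\le q\dim\mathrm{span}\,\cA$. Partitions of this kind were applied to polynomial interpolation by Nagel and Trok \cite{nagel}.

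\begin{lemma}
\label{lem:null}
Let $u\ne0$ be a scene with node set $\cE$. If $u$ vanishes at every sample of a burst with parameter $q$ and core $\cS$, then $|\cE|>q\,\rho_{\cS}(\cE)$.
\end{lemma}
\begin{IEEEproof}
Write $\rho=\rho_{\cS}$, and suppose that $|\cE|\le q\rho(\cE)$. Choose a maximal proper subset $\cF$ of $\cE$ among those satisfying
\begin{align}
\label{eq:F}
|\cE\setminus\cF|\le q\big(\rho(\cE)-\rho(\cF)\big).
\end{align}
Such a subset exists, because the empty set qualifies. Every $\cA\subseteq\cE\setminus\cF$ then satisfies $|\cA|\le q(\rho(\cF\cup\cA)-\rho(\cF))$. Indeed, a set violating this would be nonempty and different from $\cE\setminus\cF$. Subtracting its inequality from \eqref{eq:F} would show that $\cF\cup\cA$ also qualifies.

Apply the Rado--Horn theorem to the steering vectors of $\cE\setminus\cF$, taken modulo the span of those of $\cF$. It partitions $\cE\setminus\cF$ into sets $\cJ_1,\dots,\cJ_q$ that are independent in this quotient. We may assume that $\cJ_1$ contains a node $\chi$. Some filter on $\cS$ has response $1$ at $\chi$ and vanishes on $\cF$ and on $\cJ_1\setminus\{\chi\}$.

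Let $i\ge2$. The image of $\bv_\chi$ in the quotient is nonzero. If it lies in the span of $\cJ_i$, delete from $\cJ_i$ one node $\psi_i$ that occurs in its expansion. Otherwise delete nothing. In both cases the image lies outside the span of what remains. So some filter on $\cS$ has response $1$ at $\chi$ and vanishes on $\cJ_i$, except possibly at $\psi_i$. For each deleted node, choose $\bt_a$ with $\psi_i(\bt_a)\ne\chi(\bt_a)$. A filter on $\{\mathbf{0},\bt_a\}$ then has response $1$ at $\chi$ and $0$ at $\psi_i$.

Convolve the $q$ filters on $\cS$ with these two-tap filters, of which there are at most $q-1$. The result is a filter on $\cS^{(q)}+\cT$ with response $1$ at $\chi$ and $0$ on $\cE\setminus\{\chi\}$. By Lemma~\ref{lem:core}(a) and \eqref{eq:filter}, the amplitude of $\chi$ in $u$ is zero. This is a contradiction.
\end{IEEEproof}

\begin{theorem}
\label{thm:unique}
Fix a set $\cZ$ of at most $K$ nodes with multiplicity at most $h$. With probability at least $3/4$, the following statements hold for all scenes $g$ with nodes in $\cZ$ simultaneously.\\
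(a) In the wide design, every scene $g'\ne g$ with the same echoes has $\|g'\|_0>\|g\|_0$. The nodes of $g'$ are unrestricted.\\
(b) In either design, the Jacobian of the echoes with respect to the amplitudes and node coordinates of $g$ has full column rank.
\end{theorem}
\begin{IEEEproof}
Let $\cS_\ell$ be the core of burst $\ell$, and put $\cZ_0=\cZ$. Apply Lemma~\ref{lem:isolate} to $\cZ_\ell$ and $\cS_\ell$, with a fixed rule for making choices, to obtain $\cG_\ell$. Put $\cZ_{\ell+1}=\cZ_\ell\setminus\cG_\ell$. The set $\cZ_\ell$ depends only on the earlier bursts. By Lemma~\ref{lem:rank}, the estimates \eqref{eq:step} and \eqref{eq:markov} hold with $s_\ell=|\cZ_\ell|$. So with probability at least $3/4$, the sets $\cG_0,\dots,\cG_J$ partition $\cZ$. Assume that they do.

(a) Let $\cE$ be the node set of $g'-g$. The steering vectors of $\cG_\ell$ on $\cS_\ell$ are independent. Lemma~\ref{lem:null} and \eqref{eq:wide} therefore give
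\begin{align}
|\cE\cap\cZ|=\sum_\ell|\cE\cap\cG_\ell|\le\sum_\ell\rho_{\cS_\ell}(\cE)<\sum_\ell\frac{|\cE|}{q_\ell}<\frac{|\cE|}2 .
\end{align}
It follows that $\|g'\|_0\ge\|g\|_0-|\cE\cap\cZ|+|\cE\setminus\cZ|>\|g\|_0$.

(b) A first-order variation of $g$ has the form $u(\bx)=\sum_{\chi\in\cZ}a_\chi(\bx)\chi(\bx)$, where each $a_\chi$ is a complex affine function. The variation of the parameters is zero if all $a_\chi$ are zero. Suppose that $u$ vanishes at every sample. Suppose also, by induction on $\ell$, that $a_\psi=0$ for $\psi\notin\cZ_\ell$.

Let $\chi\in\cG_\ell$. Take its filter $\bp$ from Lemma~\ref{lem:isolate}(b), and let $\tilde\bp$ be the convolution of $\bp$ with itself, a filter on $\cS_\ell^{(4)}$. Its response $p^2$ vanishes together with its first derivatives at each $\psi\in\cZ_\ell\setminus\{\chi\}$. That is, $\sum_{\bx}\tilde p_{\bx}\psi(\bx)=0$ and $\sum_{\bx}\tilde p_{\bx}\psi(\bx)\bx=\mathbf{0}$. Put $\bar\bx=\sum_{\bx}\tilde p_{\bx}\chi(\bx)\bx$. For $\bt\in\cT_0$ we obtain
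\begin{align}
0=\sum_{\bx}\tilde p_{\bx}\,u(\bo'+\bx+\bt)=\chi(\bo'+\bt)\,a_\chi(\bo'+\bar\bx+\bt).
\end{align}
The set $\cT_0$ affinely spans $\mathbb{C}^{1+r}$, so $a_\chi=0$. This completes the induction.
\end{IEEEproof}

Part (a) shows that noiseless $\ell_0$ minimization is exact over the continuum, and hence on every grid that contains the targets. By part (b), the Fisher information in white Gaussian noise is nonsingular, so that all ranges and velocities have finite Cram\'er--Rao bounds. Both properties survive the addition of samples. With $R$ independent codes they therefore fail with probability at most $4^{-R}$.

\subsection{Lower Bounds}
A random hop code is \textit{exchangeable} if its distribution is unchanged by every permutation of the pulses. Independent draws from any spectral mask are exchangeable, and so are draws without replacement. The same is true of any carrier selection rule followed by a uniform shuffle.

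\begin{theorem}
\label{thm:lower}
Consider any random code with $N$ pulses and indices in $[M]^r$, together with any receiver. Suppose that each scene in $\mathcal{C}(K,h)$ whose nodes have unit modulus is recovered with probability greater than $1/2$.\\
(a) Then $N\ge K$ and $M\ge2h$.\\
(b) If also $r=1$, $h\ge2$, $K\ge16$ and the code is exchangeable, then
\begin{align}
N>\kappa(\log_3\kappa-1),\qquad\kappa=\lfloor K/2\rfloor .
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $\Omega$ be the set of sampled points. Fix an admissible set $\cZ$ of nodes, and give them independent complex Gaussian amplitudes. If $\rho_\Omega(\cZ)<|\cZ|$, then the law of the amplitudes, given the code and the echoes, has no atoms. In that case the receiver succeeds with probability zero. Hence
\begin{align}
\label{eq:fullrank}
\mathbb{P}\big(\rho_\Omega(\cZ)=|\cZ|\big)>1/2 .
\end{align}

(a) Taking $K$ nodes in distinct Doppler classes gives $N\ge K$. Next let $\omega=e^{\mathrm{j}\pi/h}$, and let $d$ denote the first entry of $\bd$. The scene $\sum_{k=0}^{2h-1}\omega^{k(d+1)}$ vanishes for $0\le d\le2h-2$. It is the difference of two distinct scenes with $h$ nodes each. If $M<2h$, these two scenes always give the same echoes, so their success probabilities sum to at most $1$.

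(b) Let $\cZ$ consist of the $2\kappa$ nodes with $z^\kappa=1$ and $w=\pm1$. The row of pulse $n$ depends only on $(n\bmod\kappa,\ d_n\bmod2)$. Full rank therefore requires all $2\kappa$ such pairs to occur.

Condition on the number of odd indices $d_n$. The rarer parity, taken to be even in a tie, occurs $b\le N/2$ times. By exchangeability, its positions form a uniformly random $b$-element subset $\mathcal{P}$ of $[N]$. This subset must meet every residue class modulo $\kappa$. A class has at most $t=\lceil N/\kappa\rceil$ elements, and $t\le N/4$ because $\kappa\ge8$ and $N\ge16$. A given class is missed with probability at least
\begin{align}
\prod_{i=0}^{t-1}\frac{N/2-i}{N-i}\ge3^{-t}.
\end{align}
The indicators of a uniformly random subset of fixed size are negatively associated \cite{joag}. In particular, increasing events that depend on disjoint groups of them occur together with probability at most the product of their probabilities. So $\mathcal{P}$ meets all classes with probability at most $\exp(-\kappa3^{-t})$. By \eqref{eq:fullrank}, we have $3^t>\kappa$. Hence $N>\kappa(t-1)>\kappa(\log_3\kappa-1)$.
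\end{IEEEproof}

Theorems~\ref{thm:main} and~\ref{thm:lower}(a) together show that $\Theta(K)$ pulses and $\Theta(h)$ carriers are necessary and sufficient. The scenes in part (b) lie on an ordinary range-Doppler grid. The guarantee $N=2K$ of \cite{rasster} therefore cannot be extended to integer indices on arbitrary grids, even with a larger constant.

\section{Comparison with a Deterministic Code and Limitations}
\label{sec:limits}
For $r=1$, the hyperbolic-cross argument of \cite{dkp} can be turned into a deterministic hop code. Hold carrier $d$ for $\lfloor2K/(d+1)\rfloor$ consecutive pulses, for each $d\in[2h]$. Suppose that a nonzero difference of two scenes in $\mathcal{C}(K,h)$ returns no echo, and let $k\le2h$ be the size of its smallest Doppler class. There are then at most $\lfloor2K/k\rfloor$ classes. By the Vandermonde argument, the sum over each class vanishes on the carriers $0,\dots,k-1$, which is impossible for the smallest class. This code thus identifies all of $\mathcal{C}(K,h)$ with at most $2K(1+\ln2h)$ pulses.

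CoSteR removes the logarithm from this bound, but its advantage is asymptotic. We have not optimized the constants, and \eqref{eq:L} gives a constant of order $10^7$ in the narrow design with $r=1$. The deterministic code is shorter than this at all practical sizes. We report no numerical experiments.

Three further limits should be stated. First, our guarantees hold for each scene with high probability, as C4 specifies. We do not settle whether a single code of length $O(K)$ identifies all scenes, which is the deterministic form of the question in \cite{dkp}. Second, Theorem~\ref{thm:unique}(b) gives only local stability, with a constant that depends on the scene. Some such dependence is unavoidable when targets may be arbitrarily close, but we prove no quantitative noise bound even for separated targets. Third, the pattern \eqref{eq:pattern} is predictable within a burst, so we make no claim about an interceptor that reacts during transmission.

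\section{Summary}
\label{sec:summary}
A randomized step-frequency radar with discrete carriers can recover any given scene of $K$ off-grid targets exactly from $O(K)$ pulses. It needs only $O(h)$ carriers when at most $h$ targets share a velocity, and both orders are optimal. Uniformly random ordering loses a factor of at least order $\log K$. The congruential code avoids this loss because its hops are pairwise independent and still additive. The same construction gives order-optimal nonadaptive randomized sampling of exponential sums in every fixed dimension.

\end{document}
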